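# The Worst-Case Number of Benders Iterations for the 2-Allocation p-Hub Median Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far a better choice of cuts can accelerate the multicut Benders method of Mokhtar, Krishnamoorthy and Ernst for the *uncapacitated 2-allocation p-hub median problem* (U2ApHMP). We count iterations on instances with $n$ nodes, when each master problem is solved to optimality and the stopping tolerance is absolute. We construct metric instances on which every rule for choosing among optimal dual solutions needs $\Omega(n^5)$ iterations. The rule of Mokhtar et al. weights the two ends of a route in a ratio $\rho\ge1$, which they set empirically to $27/7$. We show that its worst case is $\Theta(n^5+n^6/\rho)$. Thus a constant ratio has the worst order that any rule can have, whereas $\rho=n$ has the best order and gives cuts in closed form. For any fixed number $r\ge2$ of allocations, the worst case is $\Theta(n^{r+3}(1+n/\rho)^{r-1})$, and $\rho=n$ is again optimal in order. The lower bounds hold for every fixed $p\ge5r$ and every positive transfer coefficient below the collection and distribution coefficients. They use large fixed costs on access links.

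**keywords:** Hub Location, p-Hub Median, Benders Decomposition, Core Points, Iteration Complexity

## 1 Introduction

In a hub network, traffic travels from its origin to a hub, across a discounted link to a second hub, and on to its destination. The $p$-hub median problem asks where to place $p$ hubs and how to attach the other nodes to them (O'Kelly [16], Campbell [5]). Yaman [18] limited each node to $r$ hubs. Mokhtar et al. [15] required exactly two hubs per node, so that the network survives the loss of an access link, and charged a fixed cost for each such link. They called this problem U2ApHMP.

Benders decomposition [1] is among the most successful exact methods for hub location (de Camargo et al. [7], Contreras et al. [6], Ghaffarinasab and Kara [10]). Its routing subproblems are degenerate, so each iteration offers many cuts to choose from. Magnanti and Wong [14] take the optimal dual solution that is best at a *core point*. Other criteria were developed by Papadakos [17], Brandenberg and Stursberg [4], and Hosseini and Turner [11].

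Mokhtar et al. [15] generate one cut for each origin–destination pair. They select it using a weight $\Gamma_1=0.7$ at the origin and a weight $\Gamma_2=2.7$ at the destination, and report about 22% fewer iterations than with the uniform core point. These weights were found by experiment. This leaves open how much any choice of weights or core points can achieve.

General upper bounds on multicut iterations, in terms of the number of linear pieces of the subproblems, are due to Birge and Louveaux [3] (see also Biel and Johansson [2]). For the $p$-median problem, Durán et al. [8] show that one closed-form cut per client and site gives an exact master problem. We know of no earlier matching upper and lower bounds that compare cut selection rules for hub location.

In this paper we give such bounds. They are summarised in Table 1, where $\rho=\Gamma_2/\Gamma_1\ge1$.

| cut selection rule | U2ApHMP | $r$ allocations |
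|---|---|---|
| worst possible rule | $\Theta(n^6)$ | $\Theta(n^{2r+2})$ |
| Magnanti–Wong, uniform core point | $\Theta(n^6)$ | $\Theta(n^{2r+2})$ |
| rule of [15] with ratio $\rho$ | $\Theta(n^5+n^6/\rho)$ | $\Theta(n^{r+3}(1+n/\rho)^{r-1})$ |
| best possible rule | $\Theta(n^5)$ | $\Theta(n^{r+3})$ |

*Table 1: Worst-case number of iterations of Algorithm 1 for fixed $r\ge2$ and $p\ge5r$, under the assumptions of Section 2.*

Hence cut selection can improve the worst case of the method in [15] by a factor of order $n$, and by no more. The whole improvement comes from changing one of its own parameters. The lower bound in the last row holds even if every optimal dual solution is added in every iteration. We also show that a master problem for U2ApHMP may need $\Omega(n^5)$ cuts to prove optimality, wherever those cuts are generated. This exceeds the $n^4$ flow variables that the decomposition removes.

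In Section 2 we state the problem. In Section 3 we describe the Benders method and prove the upper bounds. The instances that give the lower bounds are constructed in Section 4.

## 2 Problem Statement

An instance has a set $N$ of $n$ nodes, a metric $d$ on $N$, demands $W_{ij}\ge0$, hub costs $F_k\ge0$ and access link costs $G_{ik}\ge0$. We must open $p$ hubs and allocate each node to exactly $r$ of them, where $2\le r\le p$. U2ApHMP is the case $r=2$.

The collection, transfer and distribution coefficients $\chi,\alpha,\delta$ are fixed. We assume $0<\alpha<\min\{\chi,\delta\}$, as in all the experiments of [15]. Constants in asymptotic notation depend only on $r$ and $p$. We write $x^+=\max\{x,0\}$ and $u(S)=\sum_{k\in S}u_k$.

### 2.1 Mathematical Formulation

For a pair $(i,j)\in N^2$, routing the demand through hubs $k$ and $l$ costs
$$c_{kl}=W_{ij}(\chi d_{ik}+\alpha d_{kl}+\delta d_{lj}).$$
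We regard $c$ as an $n\times n$ matrix, and omit $i,j$ when the pair is clear. A *state* is a pair $(S,T)$ of $r$-element subsets of $N$. Its routing cost is
$$Q_{ij}(S,T)=\min_{k\in S,\ l\in T}c_{kl}.$$

Let $h_k$ indicate that $k$ is a hub, let $z_{ik}$ indicate that $i$ is allocated to $k$, and put $S_i=\{k:z_{ik}=1\}$. The problem is
$$\min\ \sum_kF_kh_k+\sum_{i,k}G_{ik}z_{ik}+\sum_{i,j}Q_{ij}(S_i,S_j)\tag{1}$$
$$\text{s.t.}\quad\sum_kh_k=p,\qquad\sum_kz_{ik}=r,\qquad z_{ik}\le h_k,\qquad h_k,z_{ik}\in\{0,1\}\qquad\forall i,k.\tag{2}$$
We call a solution of (2) a *design*, and the first two sums in (1) its *fixed cost*. In a design, the pair $(i,j)$ is in state $(S_i,S_j)$. The formulation in [15] expresses $Q_{ij}(S_i,S_j)$ as
$$\min\Big\{\sum_{k,l}c_{kl}x_{kl}:\ \sum_{k,l}x_{kl}=1,\ \ \sum_lx_{kl}\le z_{ik},\ \ \sum_kx_{kl}\le z_{jl},\ \ x\ge0\Big\}.\tag{3}$$

## 3 Benders Decomposition

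### 3.1 Generating Multicuts

For a pair in state $(S,T)$, the dual of (3) is
$$\max\ f-u(S)-v(T)\qquad\text{s.t.}\quad f-u_k-v_l\le c_{kl}\quad\forall k,l,\qquad u,v\ge0.\tag{4}$$
Each feasible solution of (4) gives a *cut*
$$\eta_{ij}\ge f-\sum_ku_kz_{ik}-\sum_lv_lz_{jl}.\tag{5}$$
The *value* of this cut at a state is $\varphi(S,T)=f-u(S)-v(T)$, and it never exceeds $Q(S,T)$. The cut is *tight* at $(S,T)$ if equality holds, that is, if it is optimal in (4).

The master problem MP is (1)–(2) with each $Q_{ij}$ replaced by a variable $\eta_{ij}\ge0$, subject to the cuts found so far. It therefore charges each pair an *estimate*, namely the maximum of zero and the values of that pair's cuts at its state. The method of [15] has the following form.

**Algorithm 1**

1. Start with no cuts and $UB=\infty$.
2. Find an optimal design for MP. Let $Z_{MP}$ be the optimal value of MP.
3. If the cost (1) of this design is below $UB$, set $UB$ to that cost.
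4. If $UB-Z_{MP}<\epsilon$, stop.
5. For each pair, add a cut that is tight at its current state. Go to Step 2.

A *rule* is any way of choosing the cuts in Step 5. It may depend on the whole instance and on earlier iterations, and it may add several tight cuts per pair. All our bounds hold however ties are broken in Step 2. We take $0<\epsilon\le1$; a larger tolerance is handled by scaling $W$, $F$ and $G$.

**Lemma 3.1.** *In every iteration but the last, some pair has an estimate strictly below its routing cost. Consequently, every rule stops within $1+n^2\binom nr^2$ iterations.*

*Proof.* If all estimates are exact, then $Z_{MP}$ is the cost of the current design, and the algorithm stops. After Step 5 each pair has a tight cut at its current state. So a pair is underestimated at most once in each state. □

Call a state *tied* if the minimum defining $Q(S,T)$ is attained at two entries that lie in different rows and different columns. Such states cannot occur under single allocation. They are the source of our lower bounds.

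**Lemma 3.2.** *Let $(S,T)$ be tied, and let $Q=Q(S,T)$. Every cut satisfies $\varphi(S,T)\le Q-|f-Q|$. A cut that is tight at $(S,T)$ has $f=Q$, $u=0$ on $S$, and $v=0$ on $T$.*

*Proof.* The constraints of (4) at the two entries give $u(S)+v(T)\ge2(f-Q)$. Also $u(S)+v(T)\ge0$. Hence $\varphi(S,T)\le\min\{2Q-f,\,f\}=Q-|f-Q|$. Tightness forces $f=Q$, and then $u(S)+v(T)=0$. □

The next elementary observation shows that nothing is gained from other linear cuts for a single pair that are valid at all states.

**Lemma 3.3.** *Let $\psi(S,T)=f-u(S)-v(T)$, where $u,v\in\mathbb R^N$ have arbitrary signs. If $\psi\le Q$ at every state, then some cut (5) has $\varphi\ge\psi$ at every state.*

*Proof.* Adding a constant to every $u_k$, and $r$ times that constant to $f$, leaves $\psi$ unchanged. So we may assume that the $r$th smallest entry of $u$ is zero, and likewise for $v$. Let $S_0$ and $T_0$ index the $r$ smallest entries of $u$ and $v$, and put $f'=\psi(S_0,T_0)$.

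Each $k$ lies in an $r$-set $S$ with $u(S)=u(S_0)+u_k^+$. Indeed, take $S_0$ if $k\in S_0$, and otherwise exchange a zero entry of $S_0$ for $k$. Choose $T\ni l$ in the same way. Then
$$f'-u_k^+-v_l^+=\psi(S,T)\le c_{kl},$$
so $(f',u^+,v^+)$ is feasible in (4).

Since $u(S_0)$ is the sum of all negative entries of $u$, every $S$ satisfies $u(S)\ge u(S_0)+u^+(S)$. The same holds for $v$. Hence the new cut has $\varphi\ge\psi$. □

### 3.2 Choice of Core Points

Two rules are proposed in [15, Section 3.4]. The *uniform rule* is the Magnanti–Wong rule with core point $z_{ik}=r/n$. Among the tight cuts, it maximises $f-\frac rn(u(N)+v(N))$.

The second rule gives $f$ weight zero. Among the tight cuts, it minimises a weighted sum of the $u_k$ and $v_l$. The weight is $\Gamma_1/n$ for $k\notin S$ and $\Gamma_2/n$ for $l\notin T$, and the weights on $S$ and $T$ are positive. We call this the *$\rho$-rule*, where $\rho=\Gamma_2/\Gamma_1$. By the symmetry between origins and destinations, we assume $\rho\ge1$.

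**Lemma 3.4.** *At a state $(S,T)$ with routing cost $Q$, the $\rho$-rule takes $f=Q$ and an optimal solution of*
$$\min\ u(N)+\rho\,v(N)\qquad\text{s.t.}\quad u_k+v_l\ge Q-c_{kl}\ \ \forall k,l,\quad u(S)=v(T)=0,\quad u,v\ge0.\tag{6}$$
*At a tied state, the uniform rule does the same with $\rho=1$.*

*Proof.* Let $(\hat k,\hat l)\in S\times T$ attain $Q$. A tight cut satisfies
$$Q=f-u(S)-v(T)\le f-u_{\hat k}-v_{\hat l}\le Q.$$
So $f=Q+u_{\hat k}+v_{\hat l}$, and $u$ and $v$ vanish on $S\setminus\{\hat k\}$ and $T\setminus\{\hat l\}$ respectively.

Put $u'_k=(u_k-u_{\hat k})^+$ and $v'_l=(v_l-v_{\hat l})^+$. Then $Q-u'_k-v'_l\le f-u_k-v_l\le c_{kl}$, so $(Q,u',v')$ is also a tight cut. Its weighted sum is strictly smaller unless $u_{\hat k}=v_{\hat l}=0$. This proves the first claim. The second follows from Lemma 3.2. □

### 3.3 Bounding the Number of Iterations

A large value of $\rho$ keeps most of the $v_l$ at their least possible values. The cut then stays tight under many changes to the allocation of the destination. To count the exceptions, we use the skew two-families theorem of Frankl [9] and Kalai [12]:

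> Let $(R_1,U_1),\dots,(R_M,U_M)$ be pairs of sets with $|R_t|\le a$ and $|U_t|\le b$. If $R_t\cap U_t=\emptyset$ for all $t$, and $R_t\cap U_{t'}\ne\emptyset$ for all $t<t'$, then $M\le\binom{a+b}b$.

**Theorem 3.5.** *Let $\rho\ge1$ and $\lambda=\lfloor(n-r)/\rho\rfloor$. On every instance, Algorithm 1 with the $\rho$-rule stops within*
$$1+n^3\binom nr\binom{\lambda+r-1}{r-1}=O\big(n^{r+3}(1+n/\rho)^{r-1}\big)$$
*iterations.*

*Proof.* Consider the cut generated for a pair at a state $(S,T)$, and let $g(l)=\min_{k\in S}c_{kl}$. The rows of $S$ in (6), together with $v\ge0$, say exactly that
$$v_l\ge(Q-g(l))^+\qquad\forall l.\tag{7}$$
Let $R$ be the set of columns at which (7) is strict. Since $v=0$ on $T$, we have $R\cap T=\emptyset$.

For a small $\theta>0$, lower $v_l$ by $\theta$ for all $l\in R$, and raise $u_k$ by $\theta$ for all $k\notin S$. The solution stays feasible in (6), and its objective changes by $\theta(n-r-\rho|R|)$. By optimality, $|R|\le\lambda$.

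In each iteration but the last, choose an underestimated pair $(i,j)$, which exists by Lemma 3.1. Let $(S,T)$ be its state, and choose $\hat l\in T$ with $g(\hat l)=Q(S,T)$. Label the iteration $(i,j,S,\hat l)$. There are at most $n^3\binom nr$ labels.

Fix a label. Let $(S,T_1),\dots,(S,T_M)$ be the states of its iterations in chronological order, and let $R_1,\dots,R_M$ be the corresponding sets $R$. All these states have routing cost $Q=g(\hat l)$.

Let $t<t'$. Every $l\in T_{t'}$ has $g(l)\ge Q$, so the $t$th cut has $v_l=0$ unless $l\in R_t$. If $R_t$ were disjoint from $T_{t'}$, that cut would be tight at $(S,T_{t'})$, and the pair would not be underestimated there. Hence $R_t$ meets $T_{t'}$. Moreover $\hat l\notin R_t$, since $\hat l\in T_t$.

The two-families theorem, applied with $U_t=T_t\setminus\{\hat l\}$, gives $M\le\binom{\lambda+r-1}{r-1}$. □

If $\rho>n-r$, then $R$ is empty, and (6) has the unique solution
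$$v_l=\Big(Q-\min_{k\in S}c_{kl}\Big)^+,\qquad u_k=\max_l\,(Q-c_{kl}-v_l)^+.\tag{8}$$
This takes $O(n^2)$ operations per pair and requires no flow computation. The ingredients of (8) are familiar. The first formula is the classical facility location cut [8, 14] for the costs $g(l)$. The second sets the remaining variables to their least feasible values, as is also done for transport subproblems [19].

The cut (8) depends only on the label $(i,j,S,\hat l)$, and it is tight at every state with that label. We obtain the following.

**Corollary 3.6.** *With the cuts (8), Algorithm 1 stops within $1+n^3\binom nr$ iterations. Every instance has a set of at most $n^3\binom nr$ cuts that makes all estimates exact in all designs.*

For comparison, $n^3+1$ iterations suffice under single allocation. At $S=\{\hat k\}$, take $f=\max_{k,l}c_{kl}$, $v_l=f-c_{\hat kl}$, $u_{\hat k}=0$, and $u_k=f$ for $k\ne\hat k$. This cut is tight for every allocation of the destination.

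## 4 Worst-Case Instances

We now show that the bounds of Section 3 are attained. We use large families of tied states in which a generated cut serves only one member, in the manner of the fooling sets of communication complexity [13]. In Section 4.1 we embed such a family in an instance that forces Algorithm 1 to visit every member for $\Theta(n^2)$ pairs, one pair at a time. Sections 4.2 and 4.3 supply the families.

### 4.1 Constructing an Instance from a Pattern

Fix $p\ge5r$. A *pattern* consists of the following:

- a matrix $A$ with row set $K$, column set $L$ and integer entries in $[0,B]$, where $B$ is a positive integer;
- disjoint sets $K_1,\dots,K_r\subseteq K$ and disjoint sets $L_1,\dots,L_r\subseteq L$;
- a nonempty family $\mathcal H$ of *hard states* $(S,T)$, each having one row from every $K_s$ and one column from every $L_s$.

Each hard state must be tied with respect to $A$. Its *level* $a(S,T)=\min_{S\times T}A$ must lie in $V=\{0,\dots,B-1\}$.

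A tuple in $K_1\times\dots\times K_r\times L_1\times\dots\times L_r\times V$ is *valid* if it lists a hard state followed by its level. A *box* is a Cartesian product of subsets of these $2r+1$ factors. Our patterns depend on a parameter $m$. They have *order $m$*, meaning that $|K|$, $|L|$ and $B$ are $O(m)$, and that the invalid tuples form a union of $O(m)$ boxes.

**Nodes.** Take the elements of $K$, $L$ and $V$ as distinct nodes. Add a set $I$ of $m$ origins, a set $J$ of $m$ destinations, $r-1$ *anchors* and $p-5r$ *spare* nodes. For each $i\in I\cup J$, add a set $P_i=\{(i,1),\dots,(i,r)\}$ of $r$ further nodes. Put
$$\bar K=K\cup\bigcup_{i\in I}P_i,\qquad\bar L=L\cup\bigcup_{j\in J}P_j,$$
and extend $A$ to $\bar K\times\bar L$ by setting all new entries to $B$.

The following disjoint sets are called *groups*:

- $K_1,\dots,K_r$, $L_1,\dots,L_r$ and $V$;
- $I\times\{s\}$ and $J\times\{s\}$, for $s=1,\dots,r$;
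- each spare node on its own.

There are $\gamma=p-r+1$ groups.

Next we add *guard* nodes. The guard of a set $Z$ will force some node of $Z$ to be a hub. We add one guard for each of the following sets.

- (G1) Each group.
- (G2) For each of the $O(m)$ boxes, the union of the complements of its factors, each complement being taken in its own group.
- (G3) For each $i\in I$ and $2\le s\le r$, the set $((I\setminus\{i\})\times\{1\})\cup\{(i,s)\}$, and the analogous sets for $J$.

So far there are at most $Cm$ nodes, for a constant $C$. Given a large $n$, we take $m=\lfloor n/C\rfloor$ and add padding nodes until there are exactly $n$.

**Demands and distances.** Set $W_{ij}=1$ for $(i,j)\in I\times J$, and $W_{ij}=0$ otherwise. Choose $\Delta$ with $\alpha\Delta\ge B$ and $(\min\{\chi,\delta\}-\alpha)\Delta\ge B$, and put $\kappa=(\chi+\alpha+\delta)\Delta$. Note that $\kappa\ge1$. The distances are:

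- $\Delta$ between a node of $I$ and a node of $\bar K$, and between a node of $\bar L$ and a node of $J$;
- $\Delta+A_{kl}/\alpha$ between $k\in\bar K$ and $l\in\bar L$;
- $2\Delta$ between any other two distinct nodes.

All nonzero distances lie in $[\Delta,2\Delta]$, so $d$ is a metric.

**Fixed costs.** Set $F_a=B-a$ for $a\in V$, and $F=0$ elsewhere. Put
$$\Lambda=m^2(\kappa+B)+1,\qquad Z^*=2r\Lambda+m^2(\kappa+B).$$
Call a link *expensive* if it costs $(2r+1)\Lambda$, which exceeds $Z^*$. The access link costs are as follows.

- An origin $i$ pays $0$ for a link to a node of $P_{i'}$ with $i'\in I\setminus\{i\}$, and $\Lambda$ for a link to a node of $K$. Its other links are expensive.
- A destination $j$ pays $0$ for a link to a node of $P_{j'}$ with $j'\in J\setminus\{j\}$, and $\Lambda$ for a link to a node of $L$. Its other links are expensive.
- The guard of $Z$ pays $0$ for a link to an anchor or to a node of $Z$. Its other links are expensive.
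- Every other node pays $0$ for all its links.

**Lemma 4.1.** *For every $(i,j)\in I\times J$:*

*(a) $c_{kl}=\kappa+A_{kl}$ for $(k,l)\in\bar K\times\bar L$;*

*(b) $c_{kl}\ge\kappa+B$ for every other $(k,l)$ with $k\ne i$ and $l\ne j$;*

*(c) $c_{kj}$ is the same for all $k\in\bar K$, and $c_{il}$ is the same for all $l\in\bar L$.*

*Proof.* Part (a) is immediate. In (b), both $d_{ik}$ and $d_{lj}$ are at least $\Delta$, and one of them is $2\Delta$. Hence $c_{kl}\ge(\chi+\delta+\min\{\chi,\delta\})\Delta\ge\kappa+B$. In (c), the two values are $(\chi+2\alpha)\Delta$ and $(2\alpha+\delta)\Delta$. □

A *task* is a tuple $(i,j,S,T)$ with $i\in I$, $j\in J$ and $(S,T)\in\mathcal H$. A design *realises* this task if:

- its hubs are the anchors, the spare nodes and $S\cup T\cup\{a(S,T)\}\cup P_i\cup P_j$;
- $S_i=S$ and $S_j=T$;
- all other origins are allocated to $P_i$, and all other destinations to $P_j$;
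- it uses no expensive link.

The hub set determines the task, so a design realises at most one task.

**Lemma 4.2.** *Every task is realised by some design, and every such design costs $Z^*$. Every design with fixed cost at most $Z^*$ realises a task. In particular, $Z^*$ is the optimal value.*

*Proof.* The hub set specified for a task has $p$ elements and meets every guarded set. So each guard has $r$ free links available, and a realising design exists.

With $a=a(S,T)$, its fixed cost is $2r\Lambda+B-a$. The pair $(i,j)$ has routing cost $\kappa+a$, and each of the other $m^2-1$ pairs in $I\times J$ has routing cost $\kappa+B$. The total is $Z^*$.

Now take a design with fixed cost at most $Z^*$. It has no expensive link. Suppose that exactly $t$ anchors are not hubs. By (G1), every group contains at least $t+1$ hubs. Therefore
$$p\ge(r-1-t)+\gamma(t+1)=p+t(\gamma-1).$$
Hence $t=0$, every group contains exactly one hub, and there are no other hubs besides the anchors. Since there are only $r-1$ anchors, every guarded set contains a hub.

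By (G2), the hubs in $K\cup L\cup V$ form a valid tuple. Let $(S,T)$ be its hard state. By (G3), the hubs in $\bar K\setminus K$ form a single set $P_i$, and those in $\bar L\setminus L$ form a single set $P_j$.

The only hubs to which $i$ has a link that is not expensive are those of $S$. So $S_i=S$, and likewise $S_j=T$. These links cost $2r\Lambda$. One more link of cost $\Lambda$ would take the fixed cost above $Z^*$. Hence the other origins use $P_i$, and the other destinations use $P_j$. □

Consider a cut for a pair in $I\times J$ that is tight at a hard state. Call it *local* if $\varphi\le Q-1$ at every other hard state.

**Lemma 4.3.** *Suppose that all cuts which a rule generates at hard states, for pairs in $I\times J$, are local. Then Algorithm 1 performs more than $m^2|\mathcal H|$ iterations.*

*Proof.* MP is a relaxation, so $Z_{MP}\le Z^*$. Since $\eta\ge0$, each design found in Step 2 has fixed cost at most $Z^*$. By Lemma 4.2 it realises a task.

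Consider an iteration, and suppose that no earlier iteration has realised the task $(i,j,S,T)$. Each existing cut for $(i,j)$ was then generated at a state of one of two kinds.

1. The state was a hard state other than $(S,T)$. By locality, $\varphi(S,T)\le Q(S,T)-1$.
2. One side of the state was a set $P_{i'}$ or $P_{j'}$. All entries of that state equal $\kappa+B$, so Lemma 3.2 gives $f=\kappa+B$. Since $Q(S,T)\le\kappa+B-1$, Lemma 3.2 at the tied state $(S,T)$ gives $\varphi(S,T)\le Q(S,T)-1$.

As $Q(S,T)\ge1$, the estimate of $(i,j)$ at $(S,T)$ is at most $Q(S,T)-1$. So a design that realises the task has master objective at most $Z^*-1$. Thus $UB-Z_{MP}\ge1$, and the algorithm does not stop.

Therefore all $m^2|\mathcal H|$ tasks are realised before the last iteration, one at a time. □

### 4.2 A Lower Bound for Every Rule

**Theorem 4.4.** *Fix $r\ge2$, $p\ge5r$ and $0<\alpha<\min\{\chi,\delta\}$. For every sufficiently large $n$ there is a metric instance with $n$ nodes such that:*

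*(i) Algorithm 1 performs $\Omega(n^{r+3})$ iterations with every rule;*

*(ii) any set of cuts (5) for which MP attains the optimal value of (1)–(2) has $\Omega(n^{r+3})$ members.*

*Both statements remain true if the linear cuts of Lemma 3.3 are allowed.*

*Proof.* Let each $K_s$ be a copy of $\{1,\dots,m\}$, and each $L_s$ a copy of $\{1,\dots,2m\}$. Let $K$ and $L$ be their disjoint unions. Put $B=3m$ and
$$A_{kl}=\begin{cases}k+l&\text{if }k\in K_s\text{ and }l\in L_s\text{ for the same }s,\\ B&\text{otherwise.}\end{cases}$$
To obtain a hard state, choose $a\in\{m+1,\dots,2m\}$ and any rows $k_s\in K_s$, and take the columns $l_s=a-k_s\in L_s$. Its $r$ diagonal entries equal $a$ and its other entries equal $B$. So it is tied and has level $a$. There are $m^{r+1}$ hard states.

We check that this pattern has order $m$. One box covers the tuples with $a\notin\{m+1,\dots,2m\}$. In the remaining tuples, $|k_s+l_s-a|<2m$. Let $w=\lceil\sqrt{2m}\,\rceil$. Since $w$ and $w+1$ are coprime and $w(w+1)>2m$, the equation $k_s+l_s=a$ holds exactly when it holds modulo both. For each $s$, each $\mu\in\{w,w+1\}$ and each pair of residues $x,y$, take the box
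$$k_s\equiv x,\qquad l_s\equiv y,\qquad a\not\equiv x+y\pmod\mu.$$
Together with the first box, these $O(m)$ boxes cover exactly the invalid tuples.

We claim that every cut that is tight at a hard state $(S,T)$ is local. Let $a$ be the level of $(S,T)$. By Lemma 3.2, $f=\kappa+a$, $u=0$ on $S$, and $v=0$ on $T$. Let $(S',T')$ be another hard state, with rows $k'_s$, columns $l'_s$ and level $a'$.

If $a'\ne a$, then Lemma 3.2 gives $\varphi(S',T')\le Q(S',T')-1$. If $a'=a$, then $k'_s\ne k_s$ for some $s$, and there are two cases.

- If $k'_s<k_s$, then $A_{k'_sl_s}\le a-1$. Since $v_{l_s}=0$, (4) gives $u_{k'_s}\ge1$.
- If $k'_s>k_s$, then $l'_s<l_s$ and $A_{k_sl'_s}\le a-1$. Since $u_{k_s}=0$, (4) gives $v_{l'_s}\ge1$.

In both cases $\varphi(S',T')\le f-1=Q(S',T')-1$. This proves the claim. By Lemma 4.3, there are more than $m^{r+3}$ iterations, which proves (i).

For (ii), suppose that $Z_{MP}=Z^*$. Then all estimates are exact in every design that realises a task. Hard states have positive routing cost, so each task $(i,j,S,T)$ requires a cut for $(i,j)$ that is tight at $(S,T)$. By locality, these $m^{r+3}$ cuts are distinct.

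Finally, these arguments use only the validity of the cuts and upper bounds on the values of tight cuts. By Lemma 3.3, a linear cut that is tight at a state is dominated by a cut (5), which is then tight at the same state. So the same upper bounds apply to it. □

Both parts match Corollary 3.6. Part (ii) makes no assumption about where the cuts come from. It therefore also covers cuts (5) separated at fractional points, generated within branch-and-cut, or chosen without the tightness condition as in [17].

### 4.3 The Effect of the Weight Ratio

It remains to match Theorem 3.5 when $\rho$ is smaller than $n$. We add rows and columns that are never hubs in a master solution, but that still appear in the objective of (6). They make it profitable for the rule to raise the coefficients of all competing hubs.

**Theorem 4.5.** *Fix $r\ge2$, $p\ge5r$ and $0<\alpha<\min\{\chi,\delta\}$. Over metric instances with $n$ nodes, the worst-case number of iterations of Algorithm 1 with the $\rho$-rule is*
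$$\Theta\big(n^{r+3}(1+n/\rho)^{r-1}\big),$$
*uniformly in $\rho\ge1$. With the uniform rule it is $\Theta(n^{2r+2})$.*

*Proof.* The upper bounds are Theorem 3.5 and Lemma 3.1. For the lower bound, put $\sigma=\lfloor\rho\rfloor+1$. Take $m=\lfloor n/C\rfloor$, where $C$ is the constant of Section 4.1 for the pattern below, which does not depend on $\rho$. If $\sigma>m$, then $n/\rho=O(1)$ and Theorem 4.4 suffices. So assume $\sigma\le m$, and put $q=\lfloor m/\sigma\rfloor\ge1$.

Take disjoint index sets $E_1,\dots,E_r$ of size $q$, with union $E$. The rows and columns are as follows.

- The *main rows* form the sets $K_1,\dots,K_r$, each of size $m$.
- The *main columns* form the sets $L_s=\{1,\dots,\sigma\}\times E_s$.
- For each $t\in E$ there is a separate set $X_t$ of $\sigma$ auxiliary rows.
- For each main row $k$ there is a separate set $Y_k$ of two auxiliary columns.

For every main row $k$ and every main column $(b,t)$, set
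$$A_{k,(b,t)}=2b,\qquad A_{x,(b,t)}=b\quad(x\in X_t),\qquad A_{ky}=0\quad(y\in Y_k).$$
All other entries equal $B=2\sigma+1$.

A hard state has one row from each $K_s$ and one column from each $L_s$, with all its columns sharing the same first coordinate $b$. All its entries equal $2b$, so it is tied and has level $2b$. There are $m^r\sigma q^r$ hard states.

A tuple ending in $a$ is invalid exactly when one of its columns $(b,t)$ has $2b\ne a$. So the invalid tuples form a union of $rB$ boxes, one for each $a$ and $s$. Also $|K|\le2rm$, $|L|\le3rm$ and $B\le2m+1$. Thus the pattern has order $m$, uniformly in $\rho$.

Fix a pair $(i,j)\in I\times J$ and a hard state $(S,T)$ of level $2b$. Let $(u,v)$ be any optimal solution of (6), where $Q=\kappa+2b$. Constraints with $c_{kl}\ge\kappa+B$ hold automatically. We prove two claims.

*Claim 1. Every main row $k\notin S$ has $u_k\ge1$.*

Suppose that $\theta=1-u_k>0$. Each $y\in Y_k$ has $v_y\ge2b-u_k>\theta$. Raise $u_k$ by $\theta$, and lower both of these $v_y$ by $\theta$. We check the constraints in a column $y\in Y_k$.

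- In row $k$, the sum $u_k+v_y$ is unchanged.
- For row $i$, take any $l\in T$. Since $v_l=0$, Lemma 4.1(c) gives $u_i\ge Q-c_{il}=Q-c_{iy}$. So this constraint holds for every $v_y\ge0$.
- All other rows have cost at least $\kappa+B$, by Lemma 4.1(a) and (b).

The new solution is feasible, and the objective changes by $\theta(1-2\rho)<0$. This contradicts optimality.

*Claim 2. Every main column $(b,t)\notin T$ with this same first coordinate $b$ has $v_{(b,t)}\ge1$.*

The rows of $S$ give $v_{(b',t)}\ge2(b-b')^+$ for every $b'$. Suppose that $\theta=1-v_{(b,t)}>0$. Each $x\in X_t$ has $u_x\ge b-v_{(b,t)}=b-1+\theta$. Raise $v_{(b,t)}$ by $\theta$, and lower all $\sigma$ of these $u_x$ by $\theta$. They remain at least $b-1\ge0$. We check the constraints in a row $x\in X_t$.

- In column $(b,t)$, the sum $u_x+v_{(b,t)}$ is unchanged.
- In column $(b',t)$ with $b'\ne b$, we have
$$u_x+v_{(b',t)}\ge b-1+2(b-b')^+=(2b-b')+(|b-b'|-1)\ge2b-b',$$
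and $2b-b'$ is the right-hand side of this constraint.
- For column $j$, take any $k\in S$. Since $u_k=0$, Lemma 4.1(c) gives $v_j\ge Q-c_{kj}=Q-c_{xj}$.
- All other columns have cost at least $\kappa+B$, by Lemma 4.1(a) and (b).

The new solution is feasible, and the objective changes by $\theta(\rho-\sigma)<0$. This again contradicts optimality.

Any other hard state of level $2b$ contains a main row outside $S$ or a column $(b,t)$ outside $T$. By the two claims, the cut has value at most $Q-1$ there. At a hard state of another level, Lemma 3.2 shows that its value is at least $2$ below the routing cost. So the cut is local.

We have $\sigma q\ge m/2$ and $q\ge\max\{1,m/(4\rho)\}$. By Lemma 4.3, the number of iterations exceeds
$$m^{r+2}\sigma q^r\ \ge\ \tfrac12\,m^{r+3}q^{r-1}\ =\ \Omega\big(n^{r+3}(1+n/\rho)^{r-1}\big).$$

By Lemma 3.4, the uniform rule solves (6) with $\rho=1$ at every hard state. The same argument therefore gives $\Omega(n^{2r+2})$ iterations for that rule. □

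## 5 Conclusions

We have determined the order of the worst-case number of iterations of the multicut Benders method for U2ApHMP, for every fixed $p\ge10$ and $0<\alpha<\min\{\chi,\delta\}$. Both rules of Mokhtar et al. [15] need $\Theta(n^6)$ iterations with their published parameters. Raising their weight ratio to $n$ gives closed-form cuts and $\Theta(n^5)$ iterations, and no selection of optimal dual solutions does better. The decrease of the bound with $\rho$ is consistent with their observation that unequal weights perform well.

These are worst-case results for an absolute stopping tolerance. They do not predict the behaviour on benchmark data, where the cuts (8) remain to be tested, and the lower bounds do not apply to a fixed relative gap.

Two questions remain open. Our instances rely on large access link costs, and we do not know whether the same lower bounds hold when $G=0$. We also do not know the least number of hubs for which they hold. Some condition on $p$ is needed: a pair can reach only $O(n^p)$ states, so $\Omega(n^{2r+2})$ iterations require $p\ge2r$.
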